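\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Affine Lower Bounds for Fixed Points\\ Survive Higher-Order Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang and Ryu proved that a deterministic method with access to derivatives of any fixed order cannot beat the worst-case error $q^N$ of Picard iteration on smooth $q$-contractions. We give a simpler proof. One lemma shows that an affine chain can be hidden from a derivative oracle by a perturbation whose size does not depend on the scale of the problem. The constant $q^N$ is then read off from the last coordinate of a unit vector. The proof works in every dimension $n\ge 2N+1$, whereas the original requires a dimension that also depends on $q$ and on the accuracy of the constant. Applied to a second matrix, the same lemma gives their exact lower bound for the fixed-point residual.
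\end{abstract}

\section{Introduction}

Let $F\colon\R^n\to\R^n$ be a contraction with factor $q\in(0,1)$, and suppose we wish to solve
\[
    F(x_\star)=x_\star .
\]
With $N$ evaluations of $F$, the Picard iteration $x_{t+1}=F(x_t)$ achieves~\cite{banach}
\begin{equation}\label{eq:picard}
    \|x_N-x_\star\|\le q^N\|x_0-x_\star\|.
\end{equation}
Affine maps show that this guarantee is the best possible for methods that see only values of $F$~\cite{ny}. Newton's method, however, solves an affine problem in one step, so one might hope that derivatives help. Jang and Ryu~\cite{jr} showed that in the worst case they do not. They construct one nonlinear map for the error $\|x_N-x_\star\|$ and another for the residual $\|x_N-F(x_N)\|$, and analyze each separately.

How much of this nonlinear analysis is needed? We show that the nonlinearity is needed only to hide information. The error and the residual can both be computed on affine maps.

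\paragraph{Contributions.}
We give a short, self-contained proof of the main theorem of~\cite{jr}: for every $\varepsilon\in(0,1)$ and every deterministic $p$-th order method, some smooth $q$-contraction forces
\[
    \|x_N-x_\star\|\ge(1-\varepsilon)q^N\|x_0-x_\star\|>0
\]
(Theorem~\ref{thm:error}). The class of maps, the class of methods and the constant are those of~\cite{jr}. The required dimension drops to $2N+1$; in the original proof it is unbounded as $\varepsilon\to0$, even for fixed $N$ and $q$. Their residual bound follows with a few more lines of linear algebra (Theorem~\ref{thm:residual}).

\subsection{Proof sketch}

Take an affine contraction $z\mapsto ce_1+Az$ on $\R^{N+1}$ in which each coordinate feeds the next, and let $y$ be its fixed point. Replace it by
\[
    z\longmapsto ce_1+A\Phi(z),
\]
where $\Phi$ smoothly sets small coordinates to zero. As in~\cite{jr}, a suitably rotated copy of this map keeps its last coordinate hidden for $N$ queries. Two observations then finish the proof.

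The first is that $\Phi$ stays within a fixed distance of the identity \emph{on the whole space}. Inserting it therefore changes the fixed point, and the residual at every point, by an amount bounded independently of $c$. For large $c$ this change is negligible. We never need to solve for the nonlinear fixed point, or to decide whether a point lies in a region where the map is affine.

The second is that $N+1$ coordinates suffice for the exact constant. With $\sigma=\sqrt{1-q^2}$, an infinite chain has the unit fixed point $\sigma(1,q,q^2,\ldots)$, whose tail after $N$ entries has norm $q^N$. We merge this tail into one coordinate that also feeds itself. The fixed point becomes the unit vector
\[
    (\sigma,\ \sigma q,\ \ldots,\ \sigma q^{N-1},\ q^N),
\]
and a method that misses its last coordinate has relative error at least $q^N$.

\subsection{Prior work}

\paragraph{Affine chains and resisting oracles.}
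Choosing hidden directions orthogonal to the past queries is the resisting-oracle technique of Nemirovsky and Yudin~\cite{ny}. Carmon, Duchi, Hinder and Sidford~\cite{cdhs} formulate it for derivatives of any order. Changing the last link of a finite chain to imitate an infinite one is a familiar device in strongly convex minimization; see, for example,~\cite{lz}. Our matrix for the error is in this spirit. Our matrix for the residual is the signed cyclic shift behind the exact value-oracle bound of Park and Ryu~\cite{pr}.

\paragraph{The proof of Jang and Ryu.}
We take from~\cite{jr} the scalar function that is flat near zero and affine far away, its use in the links of a chain, and the choice of a distant fixed point. The cyclic instance and the test vector $w$ of Section~\ref{sec:residual} also appear there. What we simplify is the analysis, together with the instance for the error.

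For the error, Jang and Ryu locate the nonlinear fixed point by a backward recursion, bound its coordinates above and below by a geometric sequence, and let both the scale and the length of the chain grow \cite[Lemma~2.4 and Section~2.3]{jr}. For the residual, they repeat the smoothness, fixed-point and oracle arguments for a second map. They then compare it with an affine map, after showing by induction and contradiction that a point of small residual has its revealed coordinates in the affine region \cite[Lemmas~3.5--3.8 and Section~3.2]{jr}. Here the smoothness and oracle arguments occur once, the chain has fixed length, and the triangle inequality replaces the nonlinear estimates.

\paragraph{Later higher-order lower bounds.}
Jiang and Yoon~\cite{jy} and Zhang et al.~\cite{zhang} use the flat links of~\cite{jr} for monotone inclusions and variational inequalities, and the former also treat nonexpansive maps. They determine, up to logarithmic factors, the complexity of reducing the residual when the initial distance or the diameter is prescribed. That is a different question from the exact constants for contractions, for which we know of no proof other than~\cite{jr}.

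\subsection{Notation and definitions}

Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm. The standard basis of $\R^{N+1}$ is $e_1,\ldots,e_{N+1}$. A \emph{frame} is a matrix $V\in\R^{n\times(N+1)}$ with orthonormal columns $v_1,\ldots,v_{N+1}$, so that $V^\top V=I$ and $\|V\|=\|V^\top\|=1$.

Integers $p,N\ge1$ and reals $q\in(0,1)$, $L>0$ are arbitrary and fixed. Following~\cite{jr}, we write $\mathcal C_{p,q,L}(\R^n)$ for the set of $C^p$ maps $F\colon\R^n\to\R^n$ with
\[
    \sup_x\|DF(x)\|\le q,\qquad \Lip(D^pF)\le L,
\]
where $\Lip$ denotes the Lipschitz constant. Such a map has exactly one fixed point, denoted $x_\star$. A \emph{deterministic $p$-th order method} starts at $x_0$ and chooses each $x_t$ as an arbitrary function of $x_0$ and the answers
\[
    \bigl(F(x_s),DF(x_s),\ldots,D^pF(x_s)\bigr),\qquad 0\le s<t.
\]

In the proofs we take $x_0=0$. This loses nothing: running a method from $x_0$ on the map $x\mapsto x_0+F(x-x_0)$, and subtracting $x_0$ from its iterates, defines a method for $F$ that starts at $0$. The translation preserves the class, all distances and all residuals.

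\paragraph{Organization.}
Section~\ref{sec:error} contains the complete proof of the main theorem. Section~\ref{sec:residual} treats the residual, and Section~\ref{sec:conclusion} comments on the scope of the argument.

\section{Error lower bound for contractive maps}\label{sec:error}

The following is Theorem~2.1 of~\cite{jr}, with $2N+1$ in place of their threshold $n_0(p,q,N,\varepsilon)$. We record that $x_\star\ne x_0$, since otherwise a constant map would satisfy the inequality.

\begin{theorem}\label{thm:error}
Let $n\ge2N+1$ and $\varepsilon\in(0,1)$. Given any $x_0\in\R^n$ and any deterministic $p$-th order method started at $x_0$, there is an $F\in\mathcal C_{p,q,L}(\R^n)$ for which $x_\star\ne x_0$ and
\[
    \|x_N-x_\star\|\ge(1-\varepsilon)q^N\|x_0-x_\star\|.
\]
\end{theorem}

Combining this with \eqref{eq:picard} and letting $\varepsilon\to0$ gives the minimax value in each fixed dimension $n\ge 2N+1$.

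\begin{corollary}
For $n\ge2N+1$, the smallest worst-case ratio $\|x_N-x_\star\|/\|x_0-x_\star\|$ that a deterministic $p$-th order method can achieve on $\mathcal C_{p,q,L}(\R^n)$ is $q^N$.
\end{corollary}

We first construct $\Phi$, then use it to hide an arbitrary affine chain, and finally choose the chain.

\subsection{A flattened identity map}

\begin{lemma}\label{lem:flat}
There is a $C^\infty$ function $\varphi\colon\R\to\R$, vanishing near $0$, such that the map $\Phi(z):=(\varphi(z_1),\ldots,\varphi(z_{N+1}))$ satisfies
\[
    \sup_z\|D\Phi(z)\|\le1,\qquad \Lip(D^p\Phi)\le L,\qquad K:=\sup_z\|\Phi(z)-z\|<\infty .
\]
\end{lemma}

\begin{proof}
Take a compactly supported $C^\infty$ function $\beta\colon\R\to[0,1]$ equal to $1$ near $0$, and for $\lambda>0$ put
\[
    \varphi(s):=s-\int_0^s\beta(u/\lambda)\,du .
\]
Then $\varphi$ vanishes near $0$, $0\le\varphi'\le1$, and $|\varphi(s)-s|\le\lambda\int_\R\beta$. This gives the first and third bounds. The only nonzero entries of $D^{p+1}\Phi(z)$ are the numbers $-\lambda^{-p}\beta^{(p)}(z_i/\lambda)$, which tend to $0$ uniformly in $z$ as $\lambda\to\infty$. Fixing $\lambda$ so large that $\|D^{p+1}\Phi\|\le L$ everywhere gives the second bound.
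\end{proof}

Fix this $\Phi$ and set $C:=K/(1-q)>0$. The constant $C$ depends only on $p,q,L,N$.

\subsection{Hiding an affine chain}

Call $A\in\R^{(N+1)\times(N+1)}$ a \emph{chain matrix} if
\[
    \|A\|\le q\qquad\text{and}\qquad Ae_i\in\operatorname{span}\{e_1,\ldots,e_{i+1}\}\quad(1\le i\le N).
\]
In the next lemma the vector $y$ may be arbitrarily long, while $C$ stays the same.

\begin{lemma}\label{lem:hide}
Let $A$ be a chain matrix, and suppose $y=ce_1+Ay$ for some $c\in\R$. Let $n\ge2N+1$. For any deterministic $p$-th order method on $\R^n$ started at $0$, there are a frame $V$ and a map $F\in\mathcal C_{p,q,L}(\R^n)$ such that
\begin{enumerate}[label=(\roman*)]
\item $\|F(x)-G(x)\|\le C$ for all $x$, where $G(x):=V(ce_1+AV^\top x)$,
\item $\|x_\star-Vy\|\le C$,
\item the $N$-th iterate of the method on $F$ satisfies $x_N\perp v_{N+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
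For any frame $V$, define
\begin{equation}\label{eq:F}
    F_V(x):=V\bigl(ce_1+A\Phi(V^\top x)\bigr)
    =cv_1+\sum_{i=1}^{N+1}\varphi(\langle v_i,x\rangle)\,VAe_i .
\end{equation}
Up to an additive constant, $F_V$ is $\Phi$ composed with the linear maps $V^\top$ and $VA$, of norms at most $1$ and $q$. Hence $F_V\in\mathcal C_{p,q,L}(\R^n)$ by Lemma~\ref{lem:flat} and the chain rule. Also $\|F_V(x)-G(x)\|\le K$ for all $x$, which gives (i). Since $G$ is a $q$-contraction that fixes $Vy$,
\[
    \|x_\star-Vy\|=\|F_V(x_\star)-G(Vy)\|\le K+q\|x_\star-Vy\|,
\]
which gives (ii).

It remains to choose $V$. We show by induction on $t=0,\ldots,N$ that, for some frame $V$, the iterates of the method on $F_V$ satisfy
\begin{equation}\label{eq:hidden}
    x_s\perp v_i\qquad\text{whenever } s\le t \text{ and } i>s.
\end{equation}
The case $t=N$ contains (iii). For $t=0$ any frame works, because $x_0=0$.

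Let $1\le t\le N$, let $V$ work for $t-1$, and let $x_0,\ldots,x_t$ be the iterates on $F_V$. Form a frame $V'$ by keeping $v_1,\ldots,v_t$ and choosing the other $N+1-t$ columns orthogonal to $v_1,\ldots,v_t,x_1,\ldots,x_t$. There is room, since $n-2t\ge N+1-t$. The points $x_0,\ldots,x_t$ satisfy \eqref{eq:hidden} with the columns of $V'$, so we need only check that they are also the iterates on $F_{V'}$.

Fix $s<t$. For both frames, the terms of \eqref{eq:F} with $i>s$ vanish on a neighborhood of $x_s$, because $\varphi$ vanishes near $0$. As $A$ is a chain matrix, the other terms involve only $v_1,\ldots,v_{s+1}$, which the frames share. Thus $F_V=F_{V'}$ near each of $x_0,\ldots,x_{t-1}$. The method receives the same first $t$ answers on both maps, and so produces the same $x_1,\ldots,x_t$.
\end{proof}

\subsection{Proof of the error lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
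Put $\sigma:=\sqrt{1-q^2}$ and, for $R>C$, define
\begin{align*}
    Az&:=q\,(0,\ z_1,\ \ldots,\ z_{N-1},\ \sigma z_N+qz_{N+1}),\\
    y&:=R\,(\sigma,\ \sigma q,\ \ldots,\ \sigma q^{N-1},\ q^N).
\end{align*}
(For $N=1$, read $Az=q(0,\sigma z_1+qz_2)$ and $y=R(\sigma,q)$.) By Cauchy--Schwarz, $(\sigma z_N+qz_{N+1})^2\le z_N^2+z_{N+1}^2$, so $\|A\|\le q$. For $i\le N$, the vector $Ae_i$ is a multiple of $e_{i+1}$. Hence $A$ is a chain matrix. From $\sigma^2+q^2=1$ we get
\[
    y=\sigma Re_1+Ay,\qquad \|y\|=R.
\]

Apply Lemma~\ref{lem:hide}. By (iii), $\|x_N-Vy\|\ge\langle v_{N+1},Vy-x_N\rangle=q^NR$. By (ii), therefore,
\[
    \|x_N-x_\star\|\ge q^NR-C,\qquad 0<R-C\le\|x_\star\|\le R+C.
\]
Since $(q^NR-C)/(R+C)\to q^N$ as $R\to\infty$, any sufficiently large $R$ proves the theorem.
\end{proof}

\section{Residual lower bound and the nonexpansive limit}\label{sec:residual}

We now measure a method by its residual. Write
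\[
    \kappa_N(q):=(1+q)\Bigl(\sum_{j=0}^Nq^{-j}\Bigr)^{-1}.
\]
The next statement is Theorem~3.1 of~\cite{jr}.

\begin{theorem}\label{thm:residual}
Let $n\ge2N+1$ and $\varepsilon\in(0,1)$. Given any $x_0\in\R^n$ and any deterministic $p$-th order method started at $x_0$, there is an $F\in\mathcal C_{p,q,L}(\R^n)$ for which $x_\star\ne x_0$ and
\[
    \|x_N-F(x_N)\|\ge(1-\varepsilon)\,\kappa_N(q)\,\|x_0-x_\star\|.
\]
\end{theorem}

A known upper bound shows that this is sharp. It plays no part in the proof of the theorem.

\begin{proposition}[Park and Ryu~\cite{pr}; Lieder~\cite{lieder} for $q=1$]
Let $0<q\le1$, and let $F\colon\R^n\to\R^n$ be $q$-Lipschitz with a fixed point $x_\star$. From $N$ values of $F$, the OC-Halpern method computes a point $x_N$ with $\|x_N-F(x_N)\|\le\kappa_N(q)\|x_0-x_\star\|$.
\end{proposition}

Every contraction is nonexpansive, that is, $1$-Lipschitz, and $\kappa_N(q)\to\kappa_N(1)=2/(N+1)$ as $q\to1$. We thus also recover \cite[Corollary~3.4]{jr}.

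\begin{corollary}
For $n\ge2N+1$, the smallest worst-case ratio $\|x_N-F(x_N)\|/\|x_0-x_\star\|$ that a deterministic $p$-th order method can achieve is $\kappa_N(q)$ on $\mathcal C_{p,q,L}(\R^n)$. It is $2/(N+1)$ on the nonexpansive $C^p$ maps that have a fixed point and satisfy $\Lip(D^pF)\le L$.
\end{corollary}

\subsection{Proof of the residual lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:residual}]
For $R>C$, define
\[
    Az:=q\,(-z_{N+1},z_1,\ldots,z_N),\qquad
    w:=(q^N,\ldots,q,1),\qquad
    y:=\frac{R}{\|w\|}\,(1,q,\ldots,q^N).
\]
Then $A$ is a chain matrix, $\|y\|=R$, and
\[
    (I-A)y=\frac{R(1+q^{N+1})}{\|w\|}\,e_1,\qquad (I-A)^\top w=(1+q^{N+1})\,e_{N+1}.
\]
Apply Lemma~\ref{lem:hide} and let $z:=V^\top x_N$. We have $V^\top(x_N-G(x_N))=(I-A)(z-y)$, and $z_{N+1}=0$ by (iii). Hence
\[
    \|x_N-G(x_N)\|\ge\frac{|\langle w,(I-A)(z-y)\rangle|}{\|w\|}
    =\frac{(1+q^{N+1})\,q^N}{\|w\|^2}\,R=\kappa_N(q)R,
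\]
where the last step uses
\[
    \|w\|^2=\frac{1-q^{2N+2}}{1-q^2}=\frac{1+q^{N+1}}{1+q}\sum_{j=0}^Nq^j .
\]
By (i) and (ii),
\[
    \|x_N-F(x_N)\|\ge\kappa_N(q)R-C,\qquad 0<R-C\le\|x_\star\|\le R+C,
\]
and again any sufficiently large $R$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both lower bounds of Jang and Ryu follow from one fact: an affine chain can be hidden from derivative queries at an additive cost that does not grow with the distance to its fixed point. The exact constants come from two $(N+1)\times(N+1)$ matrices.

Like the original proof, ours concerns deterministic methods and takes $\|x_0-x_\star\|$ large in terms of $p,q,L,N$ and $\varepsilon$. If this distance is prescribed, the additive cost can no longer be ignored, and derivatives can help~\cite{jy}. The argument above does not determine the exact minimax error for contractions in that regime.

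\begin{thebibliography}{9}

\bibitem{banach}
Stefan Banach.
\newblock Sur les op\'erations dans les ensembles abstraits et leur application aux \'equations int\'egrales.
\newblock {\em Fundamenta Mathematicae}, 3:133--181, 1922.

\bibitem{cdhs}
Yair Carmon, John~C. Duchi, Oliver Hinder, and Aaron Sidford.
\newblock Lower bounds for finding stationary points {I}.
\newblock {\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{jr}
Uijeong Jang and Ernest~K. Ryu.
\newblock Higher-order derivatives do not accelerate the computation of fixed points.
\newblock {\em arXiv:2607.05947}, 2026.

\bibitem{jy}
Ruichen Jiang and TaeHo Yoon.
\newblock Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems.
\newblock {\em arXiv:2609.30212}, 2026.

\bibitem{lz}
Guanghui Lan and Yi~Zhou.
\newblock An optimal randomized incremental gradient method.
\newblock {\em Mathematical Programming}, 171:167--215, 2018.

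\bibitem{lieder}
Felix Lieder.
\newblock On the convergence rate of the {H}alpern-iteration.
\newblock {\em Optimization Letters}, 15(2):405--418, 2021.

\bibitem{ny}
Arkadi Nemirovsky and David~B. Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley-Interscience, 1983.

\bibitem{pr}
Jisun Park and Ernest~K. Ryu.
\newblock Exact optimal accelerated complexity for fixed-point iterations.
\newblock {\em International Conference on Machine Learning}, PMLR 162:17420--17457, 2022.

\bibitem{zhang}
Haihan Zhang, Wendao Wu, Chenheng Zhang, Cong Fang, Haoxuan Li, and Zhouchen Lin.
\newblock Matching higher-order oracle complexity for smooth monotone variational inequalities.
\newblock {\em arXiv:2609.13462}, 2026.

\end{thebibliography}

\end{document}
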